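# Learning with Record Examples: Optimal Risk Equivalence for Pruning Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Northcutt, Wu and Chuang (2017) proved that pruning noisy binary labels by rank reproduces the clean risk of every classifier under every bounded loss. Their theorem needs separated classes, exact noise rates and infinitely many examples. We remove all three requirements with a new rule, Record Pruning. It reads only the noisy labels in score order, has no tuning parameter, and returns an unweighted subset in $O(n\log n)$ time.

Suppose the score orders the clean posterior and each class has a pure region. Then the expected pruned risk is within $O((\log n/n)^{(\alpha+1)/(\alpha+2)})$ of the clean risk, uniformly over all classifiers and all losses in $[0,1]$. The unknown exponent $\alpha\ge0$ measures how rare nearly pure examples are, and $\alpha=0$ always applies. With known noise rates, we show that the minimax rate over all nonnegative weightings is exactly $n^{-(\alpha+1)/(\alpha+2)}$, and $1/n$ for separated classes. For every finite $\alpha$, the extra logarithm is unavoidable for adaptive rules. We also bound the effect of ranking errors.

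## 1 Introduction

Imagine an archivist who inherits a box of photographs, each captioned "dog" or "no dog" by a careless predecessor. She can lay them out from least to most dog-like, but she cannot attach probabilities to them. Some are so blurred that either caption could be right, and she does not know how often her predecessor erred. Can she discard photographs so that the rest represent a correctly captioned collection? How close can she get with a finite box?

This is $\tilde P\tilde N$ learning: binary classification in which positive and negative labels are flipped at rates $\rho_1$ and $\rho_0$. Rank Pruning (Northcutt et al., 2017, hereafter NWC) discards the lowest-ranked positives and the highest-ranked negatives, and reweights the remainder. Theorem 5 of NWC shows that this recovers the clean risk in the infinite-sample limit, provided that the noise rates are exact and every true positive outranks every true negative.

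With overlap, the conclusion fails. Let $x$ be uniform on $[0,1]$ and rank by $x$. Let $P(y=1\mid x)$ equal $0,\frac12,1$ on successive thirds, and let $\rho_0=\rho_1=\frac14$. Given the exact rates, Rank Pruning removes mass $1/8$ from the observed positives, namely all those with $x<5/12$. That region holds clean positive mass $1/24$, which no amount of data restores.

In an ambiguous region, a rule must remove the right *share* of labels. We do so by following a cumulative label count along the ranking and keeping examples where the count sets a record. In the example above, the discrepancy falls from $1/24$ to $O(\log n/n)$, without knowledge of the rates.

### 1.1 Related Work

#### 1.1.1 PU Learning

Positive-unlabeled learning is the case $\rho_0=0$. Elkan and Noto (2008) estimate the remaining rate from calibrated probabilities. Kiryo et al. (2017) show that signed risk estimators can become negative and overfit, which is one reason to want nonnegative weights. Garg et al. (2021) estimate the mixture proportion at rate $n^{-1/2}$ from a pure top bin of an uncalibrated score. They then discard examples by rank, a step they justify for separable classes. We share their idea of reading a noise rate from one end of a ranking.

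#### 1.1.2 $\tilde P\tilde N$ Learning

Noise estimation is well developed. Scott et al. (2013) identify the rates under mutual irreducibility, and Menon et al. (2015) express them through the extremes of the noisy posterior. Finite-sample bounds appear in Scott (2015), Reeve and Kabán (2019) and, for many classes, de Juan et al. (2026).

Noise rates alone do not say what to prune. Given the rates, the loss of Natarajan et al. (2013) is exactly unbiased, but it uses negative weights and can destroy convexity. Liu and Tao (2016) obtain exact nonnegative weights from the true noisy posterior. With an estimated, well-specified density ratio, their excess risk bound has order $n^{-1/4}$. One could instead calibrate a score by isotonic regression, but bounding the result through the $L^1$ calibration error gives only $n^{-1/3}$. Confident Learning (Northcutt et al., 2021) extends NWC to many classes. Its guarantees assume labels determined by $x$ and nearly ideal probabilities.

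| Result | Weights | Overlap | Needs from the model | Noise rates |
|---|---|---|---|---|
| Natarajan et al. | signed | yes | nothing | given |
| Liu and Tao | nonnegative | yes | posterior | estimated |
| NWC, Theorem 5 | nonnegative | no | ranks | given |
| Confident Learning | nonnegative | no | probabilities | estimated |
| **Record Pruning** | keep or discard | yes | ranks | estimated |

Our tools have classical origins. Record weights come from the queueing recursion of Lindley (1952), and we analyze them with a formula of Kac (1954; see Spitzer, 1956). Our cutoffs are change detectors in the tradition of Page (1954). Local cancellation of negative weights is used in Monte Carlo simulation (Andersen and Maier, 2022), and Jacob and Thiery (2015) study obstructions to nonnegative unbiased estimation. Logarithmic costs of adaptation go back to Lepski (1990) and Brown and Low (1996). To our knowledge, the pruning rule and the rates below are new.

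### 1.2 Contributions

- We extend risk equivalence to overlapping classes, unknown noise rates and finite samples, using ranks alone (Theorem 4, the main result).
- We determine the minimax rate of risk equivalence for nonnegative weights when the noise rates are known (Theorems 2 and 7).
- We show that Record Pruning attains the best adaptive rate for every finite $\alpha$, including its logarithm (Corollary 5 and Theorem 7).
- We give a uniform convergence bound for training on the pruned set, which allows errors in the ranking (Theorem 6).

## 2 Framing the Risk Equivalence Problem

The triples $(x_i,y_i,s_i)$, $i\le n$, are i.i.d. Only $(x_i,s_i)$ is observed, and $(x,y)$ has law $\mathcal D$. The noise satisfies $P(s=1\mid y=0,x)=\rho_0$ and $P(s=0\mid y=1,x)=\rho_1$. Write
$$\gamma=1-\rho_0-\rho_1>0,\qquad \eta(x)=P(y=1\mid x),\qquad q(x)=P(s=1\mid x)=\rho_0+\gamma\eta(x).$$
The score $g$ is fixed, or is trained on separate data. We use three conditions.

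**Range Separability Condition** (NWC). Every true positive has a larger score than every true negative.

**Ordered Condition.** $\eta=\varphi(g)$ almost surely, for some unknown nondecreasing $\varphi$.

**Unassuming Condition.** The score need not be ordered.

Range separability is the ordered condition with $\varphi$ taking only the values 0 and 1. The ordered condition also holds, for every $\mathcal D$, when $g$ is any strictly increasing transform of $q$.

For $\alpha\ge0$ and $\tau>0$, let $\mathcal M(\alpha,\tau)$ consist of the ordered pairs $(\mathcal D,g)$ with $P(\eta=0)\ge\tau$, $P(\eta=1)\ge\tau$, and
$$P(0<\eta\le t)\le t^\alpha,\qquad P(0<1-\eta\le t)\le t^\alpha\qquad(0<t\le\tfrac12).$$
The displayed requirement is vacuous for $\alpha=0$. Put $\beta=(\alpha+1)/(\alpha+2)$.

A *nonnegative rule* maps the noisy sample, possibly at random, to a finite nonnegative measure $\hat\nu$ on labeled examples. This covers pruning, relabeling and importance weighting. For a measurable $\ell(x,y)\in[0,1]$, let $\hat R(\ell)=\int\ell\,d\hat\nu$ and $R(\ell)=E_{\mathcal D}\,\ell$. Define
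$$\operatorname{Gap}=\sup_\ell\big|E\hat R(\ell)-R(\ell)\big|.$$
Taking $\ell(x,y)=l(f(x),y)$ covers every classifier $f$ and every rescaled bounded loss $l$. Theorem 5 of NWC says that the gap of Rank Pruning is zero at $n=\infty$, under range separability and with exact rates.

**Goal 1** is to make the gap small under the ordered condition, without the rates. **Goal 2** is to find how small any nonnegative rule can make it.

We index examples by increasing score, breaking ties independently of the labels. Set $\eta_i=\eta(x_i)$, $q_i=q(x_i)$ and $d_i=\gamma\eta_i=q_i-\rho_0$. We take $n\ge4$ even, dropping one example if necessary. The symbol $\lesssim$ hides absolute constants only.

## 3 Record Pruning

We describe a *positive pass*, which gives weights $w_i^+$ to examples with $s_i=1$. The *negative pass* applies the same procedure with the ranking reversed and the two classes exchanged. It gives weights $w_i^-$ to examples with $s_i=0$. All proofs are in Appendix A.

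### 3.1 Deriving the Record Weights

Given the features, $s_i-\rho_0$ has the desired mean $\gamma\eta_i$, but it can be negative. We carry its negative part forward along the ranking. For a sequence $\xi$ with partial sums $S_k$ and $S_0=0$, define the *record weights*
$$w_k(\xi)=\max_{0\le j\le k}S_j-\max_{0\le j\le k-1}S_j .$$

**Lemma 1.**

(a) *We have $0\le w_k(\xi)\le\max(\xi_k,0)$ and $\|w(\xi)-w(\xi')\|_1\le\|\xi-\xi'\|_1$.*

(b) *Let $\xi_k=B_k-r$ for $k\le n'$, where the $B_k$ are independent Bernoulli variables and $0\le\delta\le E\xi_1\le\dots\le E\xi_{n'}$. Then*
$$\sum_k|Ew_k(\xi)-E\xi_k|\le\min\{2/\delta,\ 3\sqrt{n'}\}.$$

When the drift is positive, the *total* bias is thus bounded independently of the length of the sequence. It remains to decide where to start.

Suppose first that the rates are known. Fix $t\in(0,1]$ and put $\theta=\gamma t/4$. Let $c\in\{0,\dots,n\}$ minimize $\sum_{i\le c}(s_i-\rho_0-\theta)$. Set $w_i^+=0$ for $i\le c$, and use the record weights of $(s_i-\rho_0)_{i>c}$ afterwards. After both passes, give example $i$ the weight $(w_i^++w_i^-)/(n\gamma)$.

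**Theorem 2.** *Under the ordered condition, this rule satisfies*
$$\operatorname{Gap}\lesssim E[\eta\mathbf 1\{\eta\le t\}]+E[(1-\eta)\mathbf 1\{1-\eta\le t\}]+\frac1{n\gamma^2t}.$$
*In particular, $t=\frac12$ gives $\operatorname{Gap}\lesssim1/(n\gamma^2)$ under range separability. If $n\gamma^2\ge1$, then $t=\frac12(n\gamma^2)^{-1/(\alpha+2)}$ gives $\operatorname{Gap}\lesssim(n\gamma^2)^{-\beta}$ on $\mathcal M(\alpha,\tau)$.*

### 3.2 Noise Estimation

We now dispense with both $t$ and the rates. Put $\Lambda=2\log n$ and $z_j=s_{2j}$. Let $\bar z(i,k)$ be the average of $z_{i-k+1},\dots,z_i$. There is an *alarm at $i$* if
$$\bar z(i,k)-\bar z(i,i)\ge4\sqrt{\Lambda/k}\quad\text{for some }k\in\{1,2,4,\dots\},\ k\le i.\tag{1}$$
Let $c$ be the first alarm with $h\le c<n/2$, and let $c=n/2$ if there is none. The burn-in $h$ equals 1 unless stated otherwise. Estimate
$$\hat\rho_0=\frac1c\sum_{j\le c}s_{2j-1}.\tag{2}$$
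The cutoff uses even ranks and the estimate uses odd ranks, so stopping creates no selection bias.

**Lemma 3.** *Assume the ordered condition and condition on the features. Fix $t\in(0,1]$, suppose that $J=\lfloor\#\{i:\eta_i\le t\}/2\rfloor\ge h$, and put*
$$b=\frac1J\Big(\sum_i\eta_i\mathbf 1\{\eta_i\le t\}+\frac{\Lambda}{\gamma^2t}\Big).$$
*There is an event $G$, determined by $c$ and the first $2c$ labels, with $P(G)\ge1-n^{-2}$, on which:*

(a) *$c^{-1}\sum_{i\le2c}d_i\lesssim\gamma b$;*

(b) *if $c<n/2$, then $|\hat\rho_0-\rho_0|\lesssim\gamma(b+\sqrt b)$ and $\min_{i>2c}(q_i-\hat\rho_0)\gtrsim1/(n\gamma b)$.*

Part (a) says that little positive mass precedes the cutoff. Part (b) supplies the drift required by Lemma 1.

### 3.3 The Record Pruning Algorithm

> **Algorithm 1: Record Pruning**
>
> **Input:** examples, noisy labels, score $g$.
>
> 1. Sort the examples by $g$.
> 2. Compute $c$ from (1) and $\hat\rho_0$ from (2).
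> 3. Set $w_i^+=0$ for $i\le2c$. Let $(w_i^+)_{i>2c}$ be the record weights of $(s_i-\hat\rho_0)_{i>2c}$.
> 4. Repeat steps 2–3 with reversed ranks and flipped labels to obtain $w^-$.
> 5. Keep each example $i$ independently with probability $w_i^++w_i^-$.
>
> **Output:** the kept set $K$.

By Lemma 1(a), $w_i^+\le s_i$ and $w_i^-\le1-s_i$, so step 5 is well defined. With prefix sums, the running time is $O(n\log n)$. The pruned risk is the plain average
$$\hat R(\ell)=\frac1{|K|}\sum_{i\in K}\ell(x_i,s_i),$$
taken to be zero if $K$ is empty.

### 3.4 Record Pruning in Plain Words

Walk up the ranking until positive labels become detectably more frequent. Discard the positives seen so far, and use their frequency as the noise rate. From then on, each example adds that rate to a debt. Each positive label brings one unit, which first pays down the debt. Whatever is left is its probability of being kept. Then do the same for negative labels, starting from the top.

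### 3.5 Expected Risk Evaluation

For a random variable $Z\in[0,1]$, define
$$\omega_n(Z)=\inf_{0<t\le1}\ \frac{E[Z\mathbf 1\{Z\le t\}]+\log n/(n\gamma^2t)}{P(Z\le t)}.$$

**Theorem 4 (main theorem).** *For every ordered $(\mathcal D,g)$ and all noise rates with $\gamma>0$, Record Pruning satisfies*
$$\operatorname{Gap}\lesssim\omega_n(\eta)+\omega_n(1-\eta).$$
*The same bound holds for $E\min\{1,(|K|/(\gamma n)-1)^2\}$. With a burn-in $h>1$, both statements hold with the infimum restricted to $t$ such that $P(Z\le t)\ge8h/n$.*

**Corollary 5.** *Under the ordered condition, Record Pruning has the following properties.*

(a) *If $\operatorname{ess\,inf}\eta=0$ and $\operatorname{ess\,sup}\eta=1$, then $\operatorname{Gap}\to0$ and $|K|/n\to\gamma$ in probability.*

(b) *On $\mathcal M(\alpha,\tau)$, simultaneously for all $\alpha$ and $\tau$,*
$$\operatorname{Gap}\lesssim\frac1\tau\Big(\frac{\log n}{n\gamma^2}\Big)^{\frac{\alpha+1}{\alpha+2}}.$$

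(c) *If $P(\eta=0),P(\eta=1)\ge\tau$ and $\eta$ avoids $(0,t_0]\cup[1-t_0,1)$, then $\operatorname{Gap}\lesssim\log n/(n\gamma^2\tau t_0)$. This includes range separability, with $t_0=\frac12$ and $\tau$ the smaller class prior.*

The hypothesis of (a) is mutual irreducibility, the standard condition for identifying the rates. For $\alpha>0$, the gap in (b) is smaller than the $n^{-1/2}$ scale on which noise rates can be estimated. This is possible because the error of $\hat\rho_0$ enters linearly and is nearly centered.

### 3.6 Expected Risk: Unassuming Case

The gap compares expectations for each fixed $\ell$. Training also requires control of fluctuations, and a learned score will make ranking errors. The next theorem covers both.

Let $\mathcal L$ be a countable class of functions $\ell(x,y)\in[0,1]$. Suppose that on any $2n$ labeled points it has a sup-norm $n^{-1/2}$-net of size at most $\Pi$.

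**Theorem 6.** *Let $g$ be arbitrary, let $\tau n\ge16$, and use $h=\lfloor\tau n/8\rfloor$. For every nondecreasing $\varphi:\mathbb R\to[0,1]$ with $P(\varphi(g)=0)\ge\tau$ and $P(\varphi(g)=1)\ge\tau$,*
$$E\sup_{\ell\in\mathcal L}|\hat R(\ell)-R(\ell)|\lesssim\frac{E|\eta-\varphi(g)|}{\tau}+\frac1\gamma\sqrt{\frac{\log n}{\tau n}}+\frac1\gamma\sqrt{\frac{\log(2\Pi)}n}.$$
*If $\eta=\varphi(g)$, the bound also holds with $h=1$.*

An empirical risk minimizer on $K$ therefore has expected clean excess risk at most twice this bound. For VC classes and ordered scores, this is the usual $n^{-1/2}$ rate up to logarithms. Such rates were known for signed losses with estimated noise rates (Scott, 2015). Here they come from deleting examples and leaving the loss unchanged.

## 4 Optimality Results

The following bounds allow unbounded weights, and they allow the rule to know $\rho_0$, $\rho_1$ and $\alpha$.

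**Theorem 7.** *Fix noise rates with $\rho_0>0$ and $\gamma>0$, and put $\sigma^2=\rho_0(1-\rho_0)$. For each $\alpha\ge0$ there is $\kappa_\alpha>0$ such that every nonnegative rule satisfies the following.*

(a) *For all large $n$, its worst-case gap on $\mathcal M(\alpha,\frac13)$ is at least $\kappa_\alpha(\sigma^2/(n\gamma^2))^\beta$.*

(b) *Fix $a>0$. For all large $n$, if its gap is at most $n^{-\beta-a}$ on all range separable members of $\mathcal M(\alpha,\frac13)$, then its worst-case gap on that class is at least $\kappa_\alpha(a\sigma^2\log n/(n\gamma^2))^\beta$.*

(c) *Its gap is at least $\rho_0/(4(n+1))$ on some range separable problem with both class priors at least $\frac13$.*

(d) *If it only weights the observed labeled examples, using only their scores and labels, then for every $(\mathcal D,g)$,*
$$\operatorname{Gap}\ge\frac{\rho_0}2\inf_{\varphi\text{ measurable}}E|\eta-\varphi(g)|.$$

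Parts (a) and (c) match Theorem 2 in their dependence on $n$. Part (c) also shows that no nonnegative rule can achieve the exact identity of NWC at finite $n$.

Part (b) matches Corollary 5(b). Any rule that is nearly optimal on separated classes must pay the same logarithm as Record Pruning on overlapping ones.

Part (d) shows that the gap of a score-based rule can vanish only if $\eta$ is a function of the score. An approximation term like the one in Theorem 6 is therefore necessary.

## 5 Discussion

Risk equivalence does not require identifying the wrong labels, which is impossible where classes overlap. It requires removing the right amount of each label along the ranking. A running maximum does this without estimating the posterior, and the remaining difficulty lies where the posterior is close to, but different from, 0 or 1.

Some questions remain. Under range separability, the tuning-free bound is a factor $\log n$ above the rate of Theorem 2. We have not shown that the factor $1/\tau$ is optimal. The analysis is binary, and it needs a score trained independently of the examples being pruned. Our results are theoretical, and we make no claim about benchmark performance.

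## References

- Andersen, J. R. and Maier, A. (2022). Unbiased elimination of negative weights in Monte Carlo samples. *Eur. Phys. J. C*. arXiv:2109.07851.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*
- de Juan, X., Mazuelas, S., Zhu, Y. and Scott, C. (2026). Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829.
- Elkan, C. and Noto, K. (2008). Learning classifiers from only positive and unlabeled data. *KDD*.
- Garg, S., Wu, Y., Smola, A., Balakrishnan, S. and Lipton, Z. C. (2021). Mixture proportion estimation and PU learning: a modern approach. *NeurIPS*.
- Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.*
- Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.*
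- Kiryo, R., Niu, G., du Plessis, M. C. and Sugiyama, M. (2017). Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*.
- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Lindley, D. V. (1952). The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*
- Liu, T. and Tao, D. (2016). Classification with noisy labels by importance reweighting. *IEEE TPAMI*.
- Menon, A. K., van Rooyen, B., Ong, C. S. and Williamson, R. C. (2015). Learning from corrupted binary labels via class-probability estimation. *ICML*.
- Natarajan, N., Dhillon, I. S., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Northcutt, C. G., Jiang, L. and Chuang, I. L. (2021). Confident learning: estimating uncertainty in dataset labels. *JAIR*.
- Northcutt, C. G., Wu, T. and Chuang, I. L. (2017). Learning with confident examples: Rank Pruning for robust classification with noisy labels. *UAI*. arXiv:1705.01936.
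- Page, E. S. (1954). Continuous inspection schemes. *Biometrika*.
- Reeve, H. W. J. and Kabán, A. (2019). Classification with unknown class-conditional label noise on non-compact feature spaces. *COLT*.
- Scott, C. (2015). A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*.
- Scott, C., Blanchard, G. and Handy, G. (2013). Classification with asymmetric label noise: consistency and maximal denoising. *COLT*.
- Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*

# Appendix

## A Proofs

In A.2–A.6 we condition on the features until we explicitly average over them. The labels $s_i$ are then independent Bernoulli$(q_i)$ variables. Statements about the positive pass apply to the negative pass by symmetry. Write
$$R_x(\ell)=\frac1n\sum_i\big[\eta_i\ell(x_i,1)+(1-\eta_i)\ell(x_i,0)\big].$$
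Its mean over the features is $R(\ell)$.

### A.1 Proof of Lemma 1

(a) We have
$$w_k=\Big(\min_{0\le j<k}(\xi_{j+1}+\dots+\xi_k)\Big)_+.$$
This gives the first claim, and shows that each $w_k$ is nondecreasing in each coordinate of $\xi$. Increasing one coordinate by $u$ increases $\sum_kw_k=\max_jS_j$ by at most $u$. It therefore changes $w$ by at most $u$ in $\ell^1$. Changing the coordinates one at a time proves the second claim.

(b) Put $\delta_k=E\xi_k$. Kac's formula states that a walk $S'$ with i.i.d. integrable steps satisfies
$$E\max_{0\le j\le k}S'_j=\sum_{j=1}^k\frac{E(S'_j)_+}{j}.$$
Fix $k$, and let the steps of $S'$ have the law of $\xi_k$. They stochastically dominate $\xi_1,\dots,\xi_k$. By the monotonicity in (a),
$$Ew_k\le\frac{E(S_k')_+}k=\delta_k+\frac{E(-S'_k)_+}k.$$
Hoeffding's inequality gives $P(S_k'\le-u)\le e^{-2k\delta^2}e^{-2u^2/k}$ for $u\ge0$. Integrating over $u$,
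$$Ew_k-\delta_k\le\sqrt{\pi/(8k)}\;e^{-2k\delta^2}.$$
Comparison with an integral now yields
$$\sum_k(Ew_k-\delta_k)_+\le\min\{\pi/(4\delta),\sqrt{\pi n'/2}\}.$$
Finally, $\sum_kw_k\ge S_{n'}$, so $\sum_k(Ew_k-\delta_k)\ge0$. The sum of absolute values is thus at most twice the sum of positive parts. ∎

### A.2 Proof of Theorem 2

Let $W_i=\sum_{j\le i}(s_j-\rho_0)$. Write $w^{(j)}$ for the record weights started after rank $j$, padded with zeros. For $j<j'$,
$$\|w^{(j)}-w^{(j')}\|_1\le2\Big(\max_{[j,j']}W-\min_{[j,j']}W\Big).\tag{A1}$$
Indeed, the ranks in $(j,j']$ contribute $\max_{[j,j']}W-W_j$. At later ranks $w^{(j)}\le w^{(j')}$, and the differences sum to
$$\Big(\max_{[j',n]}W-W_{j'}\Big)-\Big(\max_{[j,n]}W-\max_{[j,j']}W\Big)\le\max_{[j,j']}W-W_{j'}.$$

We compare $c$ with the deterministic cutoff $J=\#\{i:d_i\le\theta/2\}$. Put $Q=\sum_id_i\mathbf 1\{d_i\le4\theta\}$. Lemma 1(b) gives
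$$\sum_i|Ew_i^{(J)}-d_i|\le Q+4/\theta.\tag{A2}$$
Define
$$M=\max_{0\le i\le n}\Big(|W_i-W_J-E(W_i-W_J)|-\tfrac\theta4|i-J|\Big)\ge0.$$
By Hoeffding's lemma, $\exp(\pm2\theta Y_k-\theta^2k/2)$ is a supermartingale whenever $Y_k$ sums $k$ independent centered labels. Apply the maximal inequality to both signs and both directions from $J$. This gives $P(M>u)\le4e^{-2\theta u}$, so $EM\le2/\theta$. Let $k=|c-J|$.

*Case $c<J$.* Minimality of $c$ gives $\theta k\le W_J-W_c\le3\theta k/4+M$, so $\theta k\le4M$. Hence $|W_i-W_J|\le4M$ on $[c,J]$.

*Case $c>J$.* Put $H=\sum_{J<i\le c}d_i$. Minimality gives $W_c-W_J\le\theta k$, so $H\le5\theta k/4+M$. Every $i>J$ has $\theta<2d_i$, and those with $d_i>4\theta$ have $\theta<d_i/4$. Thus $\theta k\le2Q+H/4$. The two inequalities imply $H+\theta k\lesssim Q+M$. Hence $|W_i-W_J|\le H+\theta k/4+M\lesssim Q+M$ on $[J,c]$.

By (A1), $E\|w^{(c)}-w^{(J)}\|_1\lesssim Q+1/\theta$. With (A2), this gives $\sum_i|Ew_i^+-d_i|\lesssim Q+1/\theta$. Divide by $n\gamma$, add the negative pass, and average over the features to obtain the general bound.

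The special cases follow because, for $t\le\frac12$, each truncated expectation is zero under range separability and at most $t^{\alpha+1}$ on $\mathcal M(\alpha,\tau)$. ∎

### A.3 Proof of Lemma 3

Put $e_j=d_{2j}$, $H_i=\sum_{j\le i}e_j$, $m_i=H_i/i$ and $m_i'=i^{-1}\sum_{j\le i}d_{2j-1}$. Define $\bar e(i,k)$ in the same way as $\bar z(i,k)$.

Call an average of $k$ labels *accurate* if it is within $\sqrt{\Lambda/k}$ of the average of their means. Let $G$ be the event that (2) is accurate and that the average of $z$ over every interval in $[1,c]$ is accurate. Over all possible values of $c$, at most $n^2/2$ averages are involved. Each is inaccurate with probability at most $2n^{-4}$, by Hoeffding's inequality. Thus $P(G)\ge1-n^{-2}$. We work on $G$.

**Step 1: before the alarm.** This step does not use the ordered condition. For $h\le i<c$ and every power of two $k\le i$, the absence of an alarm gives
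$$\bar e(i,k)-m_i\le6\sqrt{\Lambda/k}.\tag{A3}$$
If $i\ge2$, choose such a $k$ in $(i/4,i/2]$. Then
$$m_i-m_{i-k}=\frac k{i-k}\big(\bar e(i,k)-m_i\big)\le12\sqrt{\Lambda/i}.$$
The new index $i-k$ lies in $[i/2,3i/4)$. Iterate until the index falls below $j$, and sum the geometric series. Whenever $\max(h,2)\le j\le i<c$, we obtain
$$m_i\le m_{i'}+90\sqrt{\Lambda/j}\quad\text{for some }i'\in[j/2,j).\tag{A4}$$

**Step 2: part (a).** Under the ordered condition, $e_j$ and $m_j$ are nondecreasing, and $0\le m'_j\le m_j$. Put $\theta=\gamma t$ and $B=\gamma b$. Then $B\ge m_J+\Lambda/(J\theta)\ge1/J$, and $e_j>\theta$ for $j>J$. It suffices to prove $m_c\lesssim B$.

This is immediate if $c\le J$. Otherwise let $i=c-1$. Since $m_c\le m_i+1/J$, it suffices to bound $m_i$.

Let $i_1=\min(i,2J)$ and $k=i_1-J\le i_1/2$. If $k\ge1$, apply (A3) at $i_1$ with the largest power of two not exceeding $k$. By monotonicity, $\bar e(i_1,k)\le m_{i_1}+9\sqrt{\Lambda/k}$. Therefore
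$$H_{i_1}-H_J\le\tfrac12H_{i_1}+9\sqrt{\Lambda k},$$
which also holds for $k=0$. Since $k\le H_{i_1}/\theta$, the arithmetic–geometric mean inequality gives $H_{i_1}\le4H_J+324\Lambda/\theta$. Hence $m_{i_1}\lesssim B$, which settles the case $i\le2J$.

If $i>2J$, then $\theta/2\le m_{2J}\lesssim B$. Consequently $\sqrt{\Lambda/J}\le\theta+\Lambda/(J\theta)\lesssim B$. Applying (A4) with $j=2J$ gives $m_i\le m_{2J}+90\sqrt{\Lambda/(2J)}\lesssim B$.

**Step 3: part (b).** If $c<n/2$, there is an alarm at $c$. So for some $k\le c$,
$$\bar e(c,k)-m_c\ge2\sqrt{\Lambda/k}.\tag{A5}$$
Also $\hat\rho_0\le\rho_0+m_c+\sqrt{\Lambda/k}$. Thus every $i>2c$ satisfies $q_i-\hat\rho_0\ge\sqrt{\Lambda/k}$. By (A5), $H_c\ge2\sqrt{\Lambda k}$, so $\sqrt{k/\Lambda}\le H_c/(2\Lambda)\lesssim nB$. This proves the drift bound.

Since $\bar e(c,k)\le\gamma$, (A5) also gives $\sqrt k\ge2\sqrt\Lambda/\gamma$. Hence $H_c\ge4\Lambda/\gamma$, that is, $\Lambda/c\le\gamma m_c/4$. We conclude that
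$$|\hat\rho_0-\rho_0|\le m_c+\sqrt{\Lambda/c}\lesssim\gamma(b+\sqrt b).\qquad∎$$

### A.4 Proof of Theorem 4

Fix $t$, and suppose for now that $J\ge h$ and $b\le1$. Note that $\gamma^2b\ge1/n$. Let $\mathcal A$ be the σ-field generated by $c$ and the first $2c$ labels. Since $2c$ is a stopping time, the later labels remain independent Bernoulli$(q_i)$ variables given $\mathcal A$.

**Step 1: bias of one pass.** Write
$$E[w_i^+\mid\mathcal A]=\mathbf 1\{i>2c\}(q_i-\hat\rho_0)+r_i.\tag{A6}$$
Lemmas 1(b) and 3(b) give $\sum_i|r_i|\lesssim n\gamma b$ on $G$. In all cases $\sum_i|r_i|\le2n$.

The odd-ranked labels are independent of $c$, so $E[\hat\rho_0\mid c]=\rho_0+m_c'$. Taking expectations in (A6),
$$Ew_i^+-d_i=-d_iP(i\le2c)-E[m'_c\mathbf 1\{i>2c\}]+Er_i.$$
Lemma 3(a) and $P(G^c)\le n^{-2}$ now give
$$\sum_i|Ew_i^+-d_i|\lesssim n\gamma b.\tag{A7}$$

**Step 2: second moment.** Fix $\ell$ and put
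$$T=\sum_{i\in K}s_i\ell(x_i,1),\qquad T_0=\sum_id_i\ell(x_i,1).$$
Given $\mathcal A$, changing one later label changes $\sum_iw_i^+\ell(x_i,1)$ by at most 1, by Lemma 1(a). The Efron–Stein inequality bounds its conditional variance by $n/4$. The random selection in step 5 of the algorithm adds at most $n/4$. Thus $\operatorname{Var}(T\mid\mathcal A)\le n/2$.

On $G$, (A6) and Lemma 3 give $|E[T\mid\mathcal A]-T_0|\lesssim n\gamma\sqrt b$. Off $G$, the difference is at most $n$. Since $n\le(n\gamma)^2b$,
$$E(T-T_0)^2\lesssim(n\gamma)^2b.\tag{A8}$$

**Step 3: normalization.** Let $b^+$ and $b^-$ be the values of $b$ for the two passes, each with its own $t$. Set a value to $\infty$ if its $J$ is below $h$. Suppose $\bar b=b^++b^-\le1$, and define
$$u=\frac1{n\gamma}\sum_{i\in K}\ell(x_i,s_i),\qquad v=\frac{|K|}{n\gamma}.$$
Apply (A7) and (A8) to $\ell$ and to the constant 1. Each of $|Eu-R_x|$, $|Ev-1|$, $E(u-R_x)^2$ and $E(v-1)^2$ is then $\lesssim\bar b$.

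We have $u=\hat Rv$ and $0\le\hat R\le1$, even when $K$ is empty. Therefore $\hat R-R_x=(u-R_x)-\hat R(v-1)$, which gives
$$|\hat R-R_x|\le|u-R_x|+|v-1|.\tag{A9}$$
The same identity can be written as
$$\hat R-R_x=(u-R_x)-R_x(v-1)-(\hat R-R_x)(v-1).$$
Take expectations, and bound the last term by (A9) and Cauchy–Schwarz. This yields $|E\hat R-R_x|\lesssim\bar b$.

Consequently, for all features, both $|E\hat R-R_x|$ and $E\min\{1,(v-1)^2\}$ are $\lesssim\min(1,b^+)+\min(1,b^-)$.

**Step 4: averaging over the features.** Let $p=P(\eta\le t)$ and suppose $np\ge8h$. By the Chernoff bound, $\#\{i:\eta_i\le t\}\ge np/2$ except with probability $e^{-np/8}\le8/(np)$. On that event $J\ge np/8\ge h$. Hence
$$E\min(1,b^+)\le\frac8p\Big(E[\eta\mathbf 1\{\eta\le t\}]+\frac\Lambda{n\gamma^2t}+\frac1n\Big).$$
If $h=1$ and $np<8$, this inequality holds trivially. Optimize over $t$ separately in each pass. No bound depends on $\ell$, so the theorem follows. ∎

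### A.5 Proof of Corollary 5

Let $Z$ be $\eta$ or $1-\eta$.

(a) For each fixed $t>0$ we have $P(Z\le t)>0$, so $\limsup_n\omega_n(Z)\le t$.

(b) Put $\epsilon=\log n/(n\gamma^2)$. The claim is trivial if $\epsilon>1$. Otherwise, $t=\frac12\epsilon^{1/(\alpha+2)}$ gives $\omega_n(Z)\le(t^{\alpha+1}+\epsilon/t)/\tau\le3\epsilon^\beta/\tau$.

(c) Take $t=t_0$, for which the truncated expectation vanishes. ∎

### A.6 Proof of Theorem 6

Put $\varphi_i=\varphi(g(x_i))$ and
$$\Delta=\sum_i|\eta_i-\varphi_i|,\qquad\zeta=\gamma\Delta/h+\sqrt{\Lambda/h}.$$
Except with probability $2e^{-\tau n/8}$ over the features, $\varphi_i=0$ on the lowest $2h$ ranks and $\varphi_i=1$ on the highest $2h$ ranks. Fix such features, and work on the event $G$ of A.3.

**The cutoff.** For $i'\in[h/2,h]$ we have $m_{i'}\le2\gamma\Delta/h$. This gives $m_c\lesssim\zeta$ if $c=h$. If $c>h$, the same bound follows from (A4) with $j=h$ and $i=c-1$, together with $m_c\le m_{c-1}+1/h$.

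Since $\varphi_{2j-1}\le\varphi_{2j}$, we also have $m_c'\le m_c+\gamma\Delta/c\lesssim\zeta$. Therefore
$$|\hat\rho_0-\rho_0|\lesssim\zeta,\qquad\sum_{i\le2c}d_i\lesssim n\zeta.$$

**The weights.** Given $\mathcal A$, couple the later labels with independent $s_i^\circ\sim\text{Bernoulli}(\rho_0+\gamma\varphi_i)$ so that $E|s_i-s_i^\circ|=\gamma|\eta_i-\varphi_i|$. Let $w^\circ$ be the record weights of $(s_i^\circ-\rho_0)_{i>2c}$. The two parts of Lemma 1 give
$$E[\|w^+-w^\circ\|_1\mid\mathcal A]\le\gamma\Delta+n|\hat\rho_0-\rho_0|,\qquad\sum_{i>2c}|E[w_i^\circ\mid\mathcal A]-\gamma\varphi_i|\le3\sqrt n.$$
It follows that $\sum_i|E[w_i^+\mid\mathcal A]-d_i|\lesssim n\zeta$.

**Uniformity.** Define $T$ and $T_0$ as in A.4. Hoeffding's lemma for the selection step, followed by the bounded-differences bound for the labels, gives
$$E\big[e^{\lambda(T-E[T\mid\mathcal A])}\mid\mathcal A\big]\le e^{\lambda^2n/4}\qquad(\lambda\in\mathbb R).$$
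Passing to the net changes each of $T$ and $T_0$ by at most $\sqrt n$. The sub-Gaussian maximal inequality then gives, on $G$,
$$E\Big[\sup_{\ell\in\mathcal L\cup\{1\}}|T-T_0|\ \Big|\ \mathcal A\Big]\lesssim n\zeta+\sqrt{n\log(2\Pi)}.$$
Divide by $n\gamma$ and combine the passes using (A9). On the exceptional events, use $|\hat R-R_x|\le1$. Now average over the features, noting that $h\ge\tau n/16$ and $E\Delta=nE|\eta-\varphi(g)|$. This proves the stated bound with $R_x$ in place of $R$. Symmetrization and the same net give $E\sup_{\mathcal L}|R_x-R|\lesssim\sqrt{\log(2\Pi)/n}$, which completes the first claim.

If $\eta=\varphi(g)$, then $e_j=0$ for $j\le h$. When all averages in A.3 are accurate, (1) therefore raises no alarm up to $h$. So the runs with burn-ins 1 and $h$ agree except with probability $2n^{-2}+2e^{-\tau n/8}$, which the bound absorbs. ∎

### A.7 Proof of Theorem 7

Take $x\in\{0,1,2\}$ and $g(x)=x$. Let $\mathcal D(\mu,t)$ give these points masses $\frac{1-\mu}2,\mu,\frac{1-\mu}2$ and posteriors $0,t,1$. Write $P_{\mu,t}$ for the law of one noisy example, and $E_{\mu,t}$ for expectation over the sample.

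Let $\ell=\mathbf 1\{x\le1,y=1\}$, the false-negative loss of a threshold classifier. Its clean risk is $\mu t$. Let $V\ge0$ be $\hat R(\ell)$ averaged over the rule's internal randomness.

**Parts (a) and (b).** Take $0<t<\frac12$ with $\gamma t\le\sigma^2$. Put $\mu=\frac13(t/3)^\alpha$ and $q=\rho_0+\gamma t$, and define
$$A=\sqrt{\rho_0q}+\sqrt{(1-\rho_0)(1-q)},\qquad F=\sqrt{q(1-\rho_0)}-\sqrt{\rho_0(1-q)}.$$
Then $A^2+F^2=1$ and $0<F\le\gamma t/\sigma$. Hence $1-A\le\gamma^2t^2/\sigma^2\le\frac14$.

The pointwise geometric mean $\sqrt{P_{\mu,0}P_{\mu,t}}$ has total mass $Z=1-\mu(1-A)$. After normalization, it gives $x=1$ the mass $\mu'=\mu A/Z\in[3\mu/4,\mu]$ and the noisy posterior $q'=\sqrt{\rho_0q}/A$. Direct calculation shows that
$$q'-\rho_0=\sigma F/A,\qquad q-q'=\sqrt{q(1-q)}\,F/A.$$
Since $q(1-q)\le2\sigma^2$, we have $q'=\rho_0+\gamma t'$ for some $t'\in[t/3,t]$. The normalized geometric mean is therefore $P_{\mu',t'}$, and $\mu't'\ge\mu t/4$. By the choice of $\mu$, all three problems belong to $\mathcal M(\alpha,\frac13)$. Moreover, $\mathcal D(\mu,0)$ is range separable.

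Because $V\ge0$, Cauchy–Schwarz gives
$$(E_{\mu',t'}V)^2\le Z^{-2n}\,E_{\mu,0}V\;E_{\mu,t}V.\tag{A10}$$
Choose $t=(\lambda\sigma^2/(n\gamma^2))^{1/(\alpha+2)}$, which is admissible for large $n$ when $\lambda=O(\log n)$. Since $1-Z\le\frac1{12}$,
$$Z^{2n}\ge e^{-3n(1-Z)}\ge e^{-\lambda},\qquad\mu t=3^{-\alpha-1}\Big(\frac{\lambda\sigma^2}{n\gamma^2}\Big)^\beta.$$

Let $\epsilon$ be the worst-case gap on the class, and let $\epsilon_0\le\epsilon$ be the gap at $\mathcal D(\mu,0)$. If $\epsilon\le\mu t/8$, then $E_{\mu',t'}V\ge\mu t/8$ and $E_{\mu,t}V\le9\mu t/8$, while $E_{\mu,0}V\le\epsilon_0$. Thus (A10) implies that
$$\epsilon>\mu t/8\qquad\text{or}\qquad\epsilon_0\ge e^{-\lambda}\mu t/72.$$
Taking $\lambda=1$ proves (a). Taking $\lambda=\frac a2\log n$, the second alternative contradicts $\epsilon_0\le n^{-\beta-a}$ for large $n$. This proves (b).

**Part (c).** Let $\mu=1/(n+1)$. Both $\mathcal D(\mu,0)$ and $\mathcal D(\rho_0\mu,1)$ are range separable, with class priors at least $\frac13$. The ratio $P_{\rho_0\mu,1}/P_{\mu,0}$ is at most 1 at $x=1$, and at most $1+1/n$ elsewhere. Hence $E_{\rho_0\mu,1}V\le e\,E_{\mu,0}V$. If $\epsilon$ is the larger of the two gaps, then $\rho_0\mu-\epsilon\le e\epsilon$. This gives $\epsilon\ge\rho_0\mu/4$.

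**Part (d).** Index the examples in their original i.i.d. order, and let $W_i$ be their weights. Put $\bar w(v)=\sum_iE[W_i\mid g(x_i)=v,s_i=1]$. Given its score and label, $x_i$ is independent of $W_i$. So on label 1, the measure $E\hat\nu$ has density $\bar w(g(x))q(x)$ with respect to the law of $x$. Testing the sets where this density is above and below $\eta$ gives
$$\operatorname{Gap}\ge\tfrac12E|\bar w(g)q-\eta|.$$
The function $\psi(u)=u/(\rho_0+\gamma u)$ is increasing on $[0,1]$, and $\psi(\eta)=\eta/q$. Set $\varphi=\psi^{-1}(\min\{\bar w,\psi(1)\})$. Then
$$|\bar w(g)q-\eta|\ge q\,|\psi(\varphi(g))-\psi(\eta)|=\frac{\rho_0|\varphi(g)-\eta|}{\rho_0+\gamma\varphi(g)}\ge\rho_0|\varphi(g)-\eta|.$$
Taking expectations proves (d). ∎
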